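# Solving Decision-Dependent Games with a Wrong Model and No Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium problems in which the data distribution depends on the players' decisions in an unknown way. Existing guarantees rely on a correct model of this dependence or on deliberate experimentation. We show that both can be dropped at once. Each player fits an affine model to its own realized costs by recursive least squares, and the players perform clipped gradient play on the fitted models. The procedure is deterministic, and no decision is ever perturbed. We prove that the noise in the feedback makes it persistently exciting in every direction. In every smooth strongly-monotone game with nondegenerate noise, play converges almost surely, from any starting point, to the true Nash equilibrium. The squared error after $t$ rounds is $O(t^{-1/2})$ up to an arbitrarily small power of $\log t$, and no method can improve on $t^{-1/2}$ for this class. We apply the result to an electric vehicle charging market with unknown nonlinear demand.

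## I. INTRODUCTION

In many markets and control systems, the data entering an agent's cost is produced by a population that reacts to the decisions of all agents. Demand at an electric vehicle (EV) charging station, for example, responds to the prices posted at every station. This leads to a *decision-dependent game* [1]–[3], in which one seeks $x^*=(x_1^*,\dots,x_n^*)$ with

$$
x_i^*\in\operatorname*{argmin}_{x_i}F_i(x_i,x_{-i}^*),\qquad F_i(x):=\mathbb E_{z_i\sim D_i(x)}f_i(x,z_i),\tag{1}
$$

for each player $i$. The distributional maps $D_i$ are unknown. They can be sampled only by deploying decisions.

Wood, Zamzam and Dall'Anese [1] solve (1) in stages: the players deploy random decisions, fit parametric maps, and run gradient play on the fitted game. This requires competitors to cooperate in an experiment, and the error bound retains a misspecification term however much data is collected. They propose, as future work, refining the model from the feedback received during play.

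We ask whether that feedback is enough by itself. There are two obstacles. First, players who only follow their fitted model may stop moving in some direction and never correct the model there. This is the classical *incomplete learning* problem [17]–[19]. Second, when the visited points are nearly degenerate, least squares turns small modeling errors into large errors in the slope. We prove that a simple form of gradient play overcomes both obstacles, at essentially the best rate available to any method.

### A. RELATED WORK

*Decision-Dependent Data.* Plug-in methods are analyzed for one agent in [4], [5] and for games in [1], [6]. They use a designed sample, and their accuracy is limited by the model class. The adaptive method of [3] updates its model during play, but it injects noise and assumes a correct location family. The closest algorithm to ours is performative gradient descent [7], which estimates the response of a parametric distribution from past iterates. Its convergence analysis concerns a scalar decision. The model-free methods [8], [9] deploy perturbed decisions.

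*Games.* Payoff-based learning in strongly-monotone games was studied in [10]. The rate $t^{-1/2}$ for the squared error was obtained in [11], [12] using random perturbations. Nash equilibrium seeking uses sinusoidal dither [13], and recent work on competitive pricing uses price experiments [14], [15]. That an affine model can suffice for a nonlinear demand curve, given experiments, was shown for one seller in [16].

*Learning Without Exploration.* Greedy policies often fail [17]–[20]. Known exceptions use strong identifiability [20], diverse exogenous contexts [21], or limited memory in a model with one unknown parameter [19]. Loss of excitation is known to produce bursts in adaptive loops [22], and our proof can be read as a quantitative use of that effect. Least-squares gradient estimates appear in dither-free extremum seeking [23] and, with added excitation, in feedback optimization [24]. In noiseless derivative-free optimization, omitting geometry-improving steps works well empirically [25] but can destroy convergence [26].

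The ingredients of our algorithm are standard. In particular, shrinking a radius $r$ when the model gradient is small and averaging $r^{-4}$ samples are devices of stochastic trust-region methods [27]. Our proof uses the classical invariance of controllability under feedback [28]. To our knowledge, the excitation theorem and its consequences are new.

### B. CONTRIBUTIONS

(i) We prove that clipped gradient play with recursive least squares excites every direction, in any dimension and for any number of players. It therefore learns the local sensitivities of all costs. This requires no convexity and no parametric form for $D_i$.

(ii) For strongly-monotone games, we prove global almost-sure convergence to the true equilibrium at a nearly minimax rate. The algorithm uses no problem constants and deploys polylogarithmically many distinct decisions.

(iii) We extend the guarantees to box constraints with an interior equilibrium and to nonconvex potential games.

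(iv) We verify the smoothness and noise assumptions for the EV market of [1] with nonlinear demand.

### C. ORGANIZATION

Section II gives the assumptions and preliminary facts. Section III presents the algorithm and the excitation theorem. Section IV establishes convergence, and Section V treats EV charging. The proofs are collected in the Appendix.

## II. Notation and Preliminaries

Player $i\in[n]$ chooses $x_i\in\mathbb R^{d_i}$, and $d=\sum_i d_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{adj}$ for the adjugate. Let $E_i$ be the coordinate projection of $\mathbb R^d$ onto player $i$'s block. For $B\in\mathbb R^{n\times d}$ with rows $b_i^\top$, put $\Pi B=\sum_iE_ib_i$. Then $\|\Pi B\|\le\|B\|_F$.

### A. Probability Measures

In each round the players deploy some $x$, and player $i$ observes its realized cost $f_i(x,z_i)$. Given the past, the law of $(z_1,\dots,z_n)$ depends only on $x$ and has marginals $D_i(x)$. Let $\xi=(f_i(x,z_i)-F_i(x))_{i\in[n]}$.

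**Assumption 1** (Feedback). There are $\sigma,H>0$ and $\beta\in(0,1]$ such that, for all $x$, all unit $a\in\mathbb R^n$, all $b\in\mathbb R$ and all $\tau>0$,

$$
\mathbb P(|\langle a,\xi\rangle|\ge\tau)\le2e^{-\tau/\sigma},\qquad
\mathbb P(|\langle a,\xi\rangle-b|\le\tau)\le H\tau^\beta .
$$

The first condition says that the noise is sub-exponential. The second holds, for example, if its coordinates are independent with uniformly bounded densities. Both properties survive averaging.

**Lemma 1** (Batch Noise). Let $\zeta$ be $m^{-1/2}$ times a sum of $m$ independent copies of $\xi$. Under Assumption 1, with constants independent of $m$ and $x$,

$$
\mathbb P(\|\zeta\|\ge\tau)\le Ce^{-c\tau},\qquad
\mathbb P(|\langle a,\zeta\rangle-b|\le\tau)\le C\tau^{\beta/2}.\qquad\square
$$

### B. Games

Let $F=(F_1,\dots,F_n)$, with Jacobian $DF$. The gradient map of the game is $G=\Pi DF=(\nabla_1F_1,\dots,\nabla_nF_n)$.

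**Assumption 2** (Smoothness). For all $x,x'\in\mathbb R^d$, $\|DF(x)-DF(x')\|_F\le L\|x-x'\|$.

The game is $\alpha$-strongly monotone, for $\alpha>0$, if $\langle G(x)-G(x'),x-x'\rangle\ge\alpha\|x-x'\|^2$ for all $x,x'$. It then has a unique equilibrium $x^*$, and $G(x^*)=0$ [29]. Since $F_i$ is $\alpha$-strongly convex in $x_i$,

$$
\operatorname{Gap}(x):=\sum_{i}\Big[F_i(x)-\min_{x_i'}F_i(x_i',x_{-i})\Big]\le\frac{\|G(x)\|^2}{2\alpha}\le\frac{L^2}{2\alpha}\|x-x^*\|^2.\tag{2}
$$

### C. Controllability

For a symmetric $U\in\mathbb R^{d\times d}$, a vector $u\in\mathbb R^d$ and $\mu\in\mathbb R$, define

$$
K(U,u)=\big|\det[u,Uu,\dots,U^{d-1}u]\big|,
$$

$$
P(\mu;U,u)=|\det(U-\mu I)|+\|\operatorname{adj}(U-\mu I)u\|.
$$

These quantify the Kalman and Popov–Belevitch–Hautus controllability tests [28].

**Lemma 2** (Controllability Measures).

(a) If $U'=\varrho U+\kappa uu^\top$ with $\varrho\in(0,1]$ and $0\le\kappa\|u\|\le1$, then

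$$
K(U',u)=\varrho^{d(d-1)/2}K(U,u),\qquad P(\varrho\mu;U',u)\ge\tfrac12\varrho^dP(\mu;U,u).
$$

(b) Obtain $u'$ by multiplying the coordinates of $u$, in an orthonormal eigenbasis of $U$, by $\theta_1,\dots,\theta_d$. Then

$$
K(U,u')=K(U,u)\prod_l|\theta_l|,\qquad P(\mu;U,u')\ge\min\{1,\min_l|\theta_l|\}\,P(\mu;U,u).
$$

(c) If $U$ has eigenvalues $\mu_1,\dots,\mu_d$, then

$$
\prod_lP(\mu_l;U,u)=K(U,u)\prod_{l<l'}|\mu_l-\mu_{l'}|.\qquad\square
$$

## III. Learning from the Trajectory of Play

Play is divided into epochs, and the decision $x^k$ is held fixed throughout epoch $k$.

> **Algorithm 1: Gradient Play Without Exploration**
>
> **Input:** $x^0\in\mathbb R^d$, $\rho\in(0,1)$, $\epsilon\in(0,1/6]$, and $r_0\in\{1,\frac12,\frac14,\dots\}$.
>
> Let $B_0\in\mathbb R^{n\times d}$ be the all-ones matrix and $V_0=\operatorname{diag}(1,\dots,d)/d$. Hold $x^0$ for $m_0=r_0^{-4}$ rounds, and let $y_0\in\mathbb R^n$ be the average realized costs.
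>
> For $k=1,2,\dots$:
>
> 1. Put $v_{k-1}=\Pi B_{k-1}$. Set $r_k=r_{k-1}/2$ if $\|v_{k-1}\|\le k^\epsilon r_{k-1}$, and $r_k=r_{k-1}$ otherwise.
> 2. Put $\gamma_k=\min\{1,r_k/\|v_{k-1}\|\}$, $s_k=-\gamma_kv_{k-1}$, and $x^k=x^{k-1}+s_k$.
> 3. Hold $x^k$ for $m_k=r_k^{-4}$ rounds, and let $y_k$ be the average realized costs.
> 4. Update
> $$V_k=\rho V_{k-1}+m_ks_ks_k^\top,\qquad B_k=B_{k-1}+m_k(y_k-y_{k-1}-B_{k-1}s_k)s_k^\top V_k^{-1}.$$

*Optimization.* Each player moves along the negative gradient of its fitted cost. The joint step is clipped to length $r_k$, and nothing is added to it.

*Sampling.* The only data are the costs incurred during play. As in [1], decisions are public. The players also share the scalar $\|v_k\|$ once per epoch. Row $i$ of $B_k$ and entry $i$ of $y_k$ stay with player $i$.

*Learning.* Step 4 is recursive least squares with forgetting. The matrix $B_k$ minimizes

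$$
J_k(B)=\rho^k\|(B-B_0)V_0^{1/2}\|_F^2+\sum_{j=1}^k\rho^{k-j}m_j\|y_j-y_{j-1}-Bs_j\|^2.\tag{3}
$$

Thus each player models its realized cost as a location family with affine mean. This model is wrong in every strongly-monotone game.

From now on, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,d,L,\sigma,H,\beta,\rho$ and an upper bound on $\|DF(x^0)\|_F$.

### A. Parameter Estimation

Define the normalized design, gradient estimate, noise and innovation by

$$
U_k=r_k^2V_k,\qquad u_k=\frac{v_k}{r_k},\qquad \zeta_k=\frac{y_k-F(x^k)}{r_k^2},\qquad \nu_k=\frac{y_k-y_{k-1}-B_{k-1}s_k}{r_k^2}.
$$

Put $\rho_k=\rho(r_k/r_{k-1})^2\in[\rho/4,\rho]$ and $\tilde u_k=v_{k-1}/r_k\in\{u_{k-1},2u_{k-1}\}$. Step 4 gives

$$
U_k=\rho_kU_{k-1}+\gamma_k^2\tilde u_k\tilde u_k^\top,\qquad
u_k=\tilde u_k-\gamma_k\sum_{i=1}^n(\nu_k)_iE_iU_k^{-1}\tilde u_k.\tag{4}
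$$

Since $\gamma_k\|\tilde u_k\|\le1$, we have $\|U_k\|\le\Lambda:=1/(1-\rho)$. The level of excitation is $\lambda_k:=\lambda_{\min}(U_k)$.

**Lemma 3** (Least Squares Error). Let Assumption 2 hold and put $N_k=1+\max_{j\le k}\|\zeta_j\|$. Then

$$
\|B_k-DF(x^k)\|_F\le CN_kr_k\lambda_k^{-1/2}.
$$

For $k\ge1$, we also have $\|\nu_k\|^2\le CN_k^2\psi_k$, where $\psi_k:=\det U_k/\det(\rho_kU_{k-1})\ge1$. $\square$

### B. Bounding the Approximation Error

Lemma 3 is useful only if $\lambda_k$ is not too small, which is normally enforced by exploration. Our central result shows that it holds automatically.

**Theorem 1** (Self-Excitation). Let Assumptions 1 and 2 hold and let $\delta\in(0,1/2)$. Put

$$
\ell_k=\log\frac{k+2}{\delta},\qquad A_k=e^{C\sqrt{\ell_k}},\qquad q_k=2+\frac{\|G(x^k)\|}{r_k}+\frac{2^{-k}}{r_0^2}.
$$

With probability at least $1-\delta$, for all $k\ge0$,

$$
\lambda_k\ge A_k^{-1}q_k^{-3/2},\qquad \|B_k-DF(x^k)\|_F\le A_k\,r_k\,q_k^{3/4}.\qquad\square\tag{5}
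$$

The factor $A_k$ grows more slowly than any positive power of $k$, and the exponent $3/4$ is less than one. After the initial transient, the fitted gradient therefore has small relative error whenever $\|G(x^k)\|$ is sufficiently large compared with $r_k$.

The proof, in Appendix D, follows the controllability of the pair $(U_k,u_k)$. The first update in (4) acts like state feedback, so it changes $K$ only by a bounded factor. The second typically amplifies the component of $\tilde u_k$ in the least excited direction by at least a constant times $\gamma_k/\lambda_k$. A period of poor excitation would thus force $K$ above its upper bound, unless $K$ was already extremely small. We exclude that possibility by following $P$ backward in time.

The initialization serves to make $K(U_0,u_0)>0$. Some such condition is needed: if $n=1$ and $V_0=I$, all iterates lie on one line.

## IV. Solving Strongly-monotone Decision-dependent Games

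### A. Convergence of Gradient Play

Put $\vartheta_k=(k+1)^\epsilon$. Call $k$ a *halving index* if $r_{k+1}=r_k/2$.

**Lemma 4** (One-step Behavior). Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$. There is an integer $k_*$, independent of $r_0$, such that on the event (5) every $k\ge k_0:=k_*+2\log_2(1/r_0)$ satisfies the following.

(a) If $k$ is a halving index, then $\|G(x^k)\|\le2\vartheta_kr_k$.

(b) Otherwise, $\|G(x^k)\|\ge\vartheta_kr_k/2\ge r_k/\eta$, and

$$
\Big\|s_{k+1}+r_k\frac{G(x^k)}{\|G(x^k)\|}\Big\|\le\eta r_k.\qquad\square
$$

Let $x(t)$ be the decision deployed in round $t$, so that $t$ counts individual samples.

**Theorem 2** (Convergence). Let Assumptions 1 and 2 hold, and let the game be $\alpha$-strongly monotone. For every $\delta\in(0,1/2)$, with probability at least $1-\delta$, the bounds

$$
\|x(t)-x^*\|^2\le C_\delta\frac{\log^{3\epsilon}(t+2)}{\sqrt t},\qquad
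\sum_{t=1}^T\operatorname{Gap}(x(t))\le C_\delta\sqrt T\log^{3\epsilon}(T+2)\tag{6}
$$

hold for all $t,T\ge1$. On the same event, at most $C_\delta\log^{1+2\epsilon}(T+2)$ distinct decisions are deployed in the first $T$ rounds. The constant $C_\delta$ depends additionally on $\delta,\alpha,\epsilon,r_0$. $\square$

Algorithm 1 does not depend on $\delta$. Hence (6) holds almost surely with a finite random constant. In particular, $x(t)\to x^*$ and $F_i(x(t))\to F_i(x^*)$ almost surely. By comparison, the bound on $|F_i(\hat x)-F_i(x^*)|$ in [1] contains a misspecification term and a term proportional to the diameter of the decision set.

The rate $t^{-1/2}$ is optimal even among methods that explore [30]. The standard two-point argument is short. Take one player, $f(x,z)=z$, and

$$
D_\pm(x)=\mathcal N\big(\tfrac12x^2\mp\tfrac12h^2\sin(x/h),\,1\big),\qquad h=t^{-1/4}.
$$

Both costs have second derivative in $[1/2,3/2]$. Their minimizers have opposite signs and magnitude at least $h/3$. Under any policy, the relative entropy between the two laws of $t$ observations is at most $th^4/2=1/2$. By Pinsker's inequality, every estimator has squared error at least $1/(9\sqrt t)$ with probability at least $1/4$ in one of the two problems.

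### B. Constrained and Nonconvex Games

For a box $\mathcal X=\prod_l[c_l-b_l,c_l+b_l]$, define $\chi_l(\tilde x_l)=c_l+b_l\tanh\tilde x_l$. The players can run Algorithm 1 in the variable $\tilde x$ and deploy $\chi(\tilde x)$, which is always feasible.

**Corollary 1** (Box Constraints). Suppose that Assumptions 1 and 2 and strong monotonicity hold on $\mathcal X$, and that the equilibrium of the game on $\mathcal X$ is interior. Fix any interior starting point and $\delta\in(0,1/2)$. For all sufficiently small $r_0$, the conclusions of Theorem 2 hold with probability at least $1-\delta$. Here deviations in $\operatorname{Gap}$ are restricted to $\mathcal X$, and $C_\delta$ also depends on the box, the starting point and $x^*$. $\square$

Since Theorem 1 does not use monotonicity, it also covers nonconvex problems, including single-agent performative risk minimization.

**Corollary 2** (Potential Games). Let Assumptions 1 and 2 hold, and suppose $G=\nabla\Phi$ with $\Phi$ bounded below. With probability at least $1-\delta$, for all $T\ge1$,

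$$
\min_{t\le T}\|G(x(t))\|\le C_\delta T^{-(1-2\epsilon)/6},
$$

where $C_\delta$ depends additionally on $\delta,\epsilon,r_0$ and $\Phi(x^0)-\inf\Phi$. $\square$

As $\epsilon\to0$, this approaches the exponent $1/6$ obtained with random perturbations in [9].

## V. Application to Electric Vehicle Charging

In the market of [1], provider $i$ sets a price $x_i\in[p_w,p_r]$, with $p_w<p_r$, and incurs the cost

$$
f_i(x,z_i)=-z_ix_i+\tfrac{\kappa_i}{2}x_i^2-p_w\phi(w_i-z_i)+p_r\phi(z_i-w_i).
$$

Here $\phi(z)=\log(1+e^z)$, $w_i$ is the renewable supply, and $\kappa_i$ is a regularization weight. Demand in [1] is affine in the prices. Suppose instead that

$$
z_i=\mu_i(x)+\sigma_i(x)\omega_i,
$$

where $\mu_i$ and $\sigma_i>0$ are unknown functions with Lipschitz gradients. Let the $\omega_i$ be independent and bounded, with bounded densities.

Assumption 2 and the tail bound in Assumption 1 hold on the price box. Moreover, $\partial_z^2f_i=(p_r-p_w)\phi''(z-w_i)$ is bounded away from zero on the range of demand. Each set $\{z:|f_i(x,z)-b|\le\tau\}$ therefore meets that range in measure $O(\sqrt\tau)$. Every unit vector has a coordinate of magnitude at least $n^{-1/2}$. Conditioning on the other demands gives Assumption 1 with $\beta=1/2$.

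Thus, if the market is strongly monotone with an interior equilibrium, Corollary 1 applies. The providers reach the true equilibrium prices without knowing the form of demand and without a price experiment.

## VI. CONCLUSIONS

Feedback gathered during gradient play suffices to solve smooth strongly-monotone decision-dependent games at a nearly optimal rate. Forgetting and clipping keep the error of the affine model at the level of the noise, and the noise supplies the excitation.

The analysis has limitations. It needs non-atomic noise and a common clipping factor. Its constants are not shown to be polynomial in the dimension or in $1/\delta$, so the optimality claim concerns the dependence on $t$. Equilibria on the boundary of a constraint set are not covered.

## APPENDIX

### A. Proof of Lemma 1

The tail bound is Bernstein's inequality [31], applied to each coordinate.

For the second bound, we may assume $\tau\le1$. Assumption 1 gives $\mathbb P(|\langle a,\xi\rangle|>(2H)^{-1/\beta})\ge1/2$. Thus $\langle a,\xi\rangle$ has variance at least $c$, and its third absolute moment is at most $C$. If $\tau\ge1/m$, the Berry–Esseen theorem bounds the probability by $C(\tau+m^{-1/2})\le C\sqrt\tau$. If $\tau<1/m$, conditioning on all but one summand bounds it by $H(\tau\sqrt m)^\beta\le H\tau^{\beta/2}$. $\square$

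### B. Proof of Lemma 2

Let $w_1,\dots,w_d$ be an orthonormal eigenbasis of $U$. The Vandermonde formula gives

$$
K(U,u)=\prod_l|\langle w_l,u\rangle|\prod_{l<l'}|\mu_l-\mu_{l'}|.\tag{7}
$$

In this basis, $\operatorname{adj}(U-\mu I)$ is diagonal with entries $\prod_{l'\ne l}(\mu_{l'}-\mu)$. These two facts give (b) and (c).

For (a), induction shows that $(U')^ju-\varrho^jU^ju$ lies in the span of $u,\dots,U^{j-1}u$. Column operations then give the identity for $K$.

Next put $A=\varrho(U-\mu I)$ and $A'=A+\kappa uu^\top=U'-\varrho\mu I$. Then

$$
\det A'=\det A+\kappa u^\top\operatorname{adj}(A)u,\qquad \operatorname{adj}(A')u=\operatorname{adj}(A)u.
$$

The first identity is the matrix determinant lemma. The second follows from $A'A^{-1}u=(\det A'/\det A)u$ for invertible matrices, and in general by continuity. Since $\kappa\|u\|\le1$,

$$
\varrho^dP(\mu;U,u)\le|\det A|+\|\operatorname{adj}(A)u\|\le|\det A'|+2\|\operatorname{adj}(A')u\|\le2P(\varrho\mu;U',u).\qquad\square
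$$

### C. Proof of Lemma 3

The radii are nonincreasing, so each point of the segment $[x^{j-1},x^j]$ is within $(k-j+1)r_j$ of $x^k$. Using $\|s_j\|\le r_j$ and $r_{j-1}\le2r_j$, we obtain

$$
\sqrt{m_j}\,\|y_j-y_{j-1}-DF(x^k)s_j\|\le\|\zeta_j\|+4\|\zeta_{j-1}\|+L(k-j+1).
$$

At $B=DF(x^k)$, the first term of (3) is at most $\rho^k(C+Lk)^2\le C$. Summing gives $J_k(DF(x^k))\le CN_k^2$. The first claim now follows from

$$
J_k(B)=J_k(B_k)+\|(B-B_k)V_k^{1/2}\|_F^2\ge\lambda_kr_k^{-2}\|B-B_k\|_F^2.
$$

For the second claim, every $B$ satisfies

$$
J_k(B)\ge\rho\|(B-B_{k-1})V_{k-1}^{1/2}\|_F^2+\|\nu_k-\sqrt{m_k}(B-B_{k-1})s_k\|^2.
$$

The minimum of the right side is $\|\nu_k\|^2/(1+m_ks_k^\top(\rho V_{k-1})^{-1}s_k)$. The denominator equals $\det V_k/\det(\rho V_{k-1})=\psi_k$. Take $B=DF(x^k)$. $\square$

### D. Proof of Theorem 1

Write $K_k=K(U_k,u_k)$ and $P_k(\mu)=P(\mu;U_k,u_k)$. Let $\mathcal F_k$ be the history through epoch $k$. The quantities $x^k,r_k,\gamma_k,\tilde u_k,U_k$ and $\nu_k-\zeta_k$ are $\mathcal F_{k-1}$-measurable.

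*Step 1: One epoch.* By (7), $K_0>0$. Suppose $K_{k-1}>0$. Lemma 2(a) gives $K(U_k,\tilde u_k)>0$. Hence $U_k$ has distinct eigenvalues $\lambda_k=\lambda_{k,1}<\dots<\lambda_{k,d}$, and its unit eigenvectors satisfy $\langle w_{k,l},\tilde u_k\rangle\ne0$. By (4),

$$
\theta_{k,l}:=\frac{\langle w_{k,l},u_k\rangle}{\langle w_{k,l},\tilde u_k\rangle}=1-\langle a_{k,l},\nu_k\rangle,\qquad
(a_{k,l})_i:=\gamma_k\frac{\langle w_{k,l},E_iU_k^{-1}\tilde u_k\rangle}{\langle w_{k,l},\tilde u_k\rangle}.
$$

The vectors $a_{k,l}\in\mathbb R^n$ are $\mathcal F_{k-1}$-measurable. Since $\sum_iE_i=I$, the entries of $a_{k,l}$ sum to $\gamma_k/\lambda_{k,l}$. Therefore

$$
\|a_{k,l}\|\ge\frac{\gamma_k}{\sqrt n\,\lambda_{k,l}}>0.\tag{8}
$$

Lemma 1 gives $\mathbb P(|\theta_{k,l}|\le\tau\|a_{k,l}\|\mid\mathcal F_{k-1})\le C\tau^{\beta/2}$. In particular $K_k>0$ almost surely, so these definitions make sense for all $k$. The same bound shows that

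$$
Z_k:=\max_l\log^+\frac{\|a_{k,l}\|}{|\theta_{k,l}|}\quad\text{satisfies}\quad\mathbb E[e^{\beta Z_k/4}\mid\mathcal F_{k-1}]\le C,\tag{9}
$$

where $\log^+=\max\{\log,0\}$.

Put $Y_k=Z_k+\log(2+2\|\nu_k\|)$. If $\|a_{k,l}\|\|\nu_k\|\le1/2$, then $|\theta_{k,l}|\ge1/2$. Otherwise $|\theta_{k,l}|\ge e^{-Z_k}\|a_{k,l}\|\ge e^{-Z_k}/(2\|\nu_k\|)$. Together with the definition of $Z_k$, this gives

$$
|\theta_{k,l}|\ge e^{-Y_k}\max\{1,\|a_{k,l}\|\}.
$$

Now apply Lemma 2(a), with $\kappa=\gamma_k^2$, and then Lemma 2(b). Replacing $u_{k-1}$ by $\tilde u_k$ cannot decrease $K$ or $P$, so

$$
K_k\ge e^{-C-dY_k}\|a_{k,1}\|\,K_{k-1},\tag{10}
$$

$$
P_k(\rho_k\mu)\ge e^{-C-Y_k}P_{k-1}(\mu)\quad\text{for all }\mu\in\mathbb R.\tag{11}
$$

Since (11) holds for all $\mu$ simultaneously, we may later choose $\mu$ using the whole trajectory.

*Step 2: The good event.* Iterate (9) and apply Markov's inequality, allowing failure probability $\delta/(2(k+2)^3)$ for each pair $j<k$. Apply the tail bound of Lemma 1 with failure probability $\delta/(2(k+2)^2)$ for each $k$. A union bound shows that, with probability at least $1-\delta$,

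$$
N_k\le C\ell_k,\qquad\sum_{j'=j+1}^kZ_{j'}\le C(k-j+\ell_k)\qquad\text{for all }0\le j\le k.\tag{12}
$$

The rest of the proof is deterministic on this event. Define

$$
g_k=\log(\Lambda/\lambda_k)\ge0,\qquad p_k=\log q_k,\qquad\Delta_k=g_k-\tfrac32p_k.
$$

Since $\|G(x^k)-G(x^{k-1})\|\le Lr_k$ and $r_{k-1}/r_k\in\{1,2\}$, we have $|p_k-p_{k-1}|\le C$. Also $\lambda_k\ge\rho\lambda_{k-1}/4$ and $\lambda_0=r_0^2/d$. Hence there is a constant $C_0\ge1$ with

$$
\Delta_0\le C_0,\qquad\Delta_k\le\Delta_{k-1}+C_0.\tag{13}
$$

Lemma 3 gives $\|u_k\|\le q_k+C\ell_k\lambda_k^{-1/2}$, and so

$$
\log(1+2\|u_k\|)\le\max\{p_k,g_k/2\}+C(1+\log\ell_k).\tag{14}
$$

We claim that $\Delta_k\le C_1\sqrt{\ell_k}$ for all $k$, provided that $C_1\ge4C_0$ is large enough. The constants $c,C$ below do not depend on $C_1$.

*Step 3: The epochs before a first violation.* Suppose $k$ is the first index at which the claim fails. Set

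$$
\ell=\ell_k,\qquad h=C_1\sqrt\ell,\qquad S=p_k+h,\qquad M=S(1+\log\ell)+\ell.
$$

Let $\tau=\lfloor h/(2C_0)\rfloor\ge h/(4C_0)$ and $k'=k-\tau$. By (13), $h<C_0(k+1)$, so $k'\ge0$. Again by (13) and the choice of $k$,

$$
\Delta_j\le2h\quad(j\le k),\qquad\Delta_j\ge h/2\quad(k'\le j\le k).
$$

Combining these bounds with $|p_j-p_k|\le C(k-j)$ and $\tau\le h$ yields

$$
p_j+g_j\le C(S+k-j)\quad(j\le k),\tag{15}
$$

$$
g_j\ge cS\quad\text{and}\quad p_j\le\tfrac23g_j\quad(k'\le j\le k).\tag{16}
$$

Define an earlier index

$$
k''=\max\Big\{0,\;k'-\Big\lceil\frac{g_{k'}+1}{\log(1/\rho)}\Big\rceil\Big\}.
$$

By (15), $g_{k'}\le CS$. Hence $k-k''\le CS$, and (15) then gives $p_{k''}+g_{k''}\le CS$. The determinant ratios in Lemma 3 telescope:

$$
\sum_{j=k''+1}^k\log\psi_j\le d(k-k'')\log(4/\rho)+d\,g_{k''}\le CS.
$$

For $1\le j\le k$, that lemma also gives $\log(2+2\|\nu_j\|)\le C(1+\log\ell)+\frac12\log\psi_j$. Together with (12),

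$$
\sum_{j=k''+1}^k(1+Y_j)\le CM.\tag{17}
$$

*Step 4: A lower bound on $K_{k'}$.* Let $\mu$ be any eigenvalue of $U_{k'}$, and put $\mu'=\mu/\prod_{j=k''+1}^{k'}\rho_j$. By (11) and (17),

$$
P_{k'}(\mu)\ge e^{-CM}P_{k''}(\mu').
$$

If $k''>0$, then $\mu\ge\Lambda e^{-g_{k'}}$ and the choice of $k''$ give $\mu'\ge e\Lambda$. Since $\|U_{k''}\|\le\Lambda$, it follows that $P_{k''}(\mu')\ge|\det(U_{k''}-\mu'I)|\ge1$.

If $k''=0$, recall that $U_0$ is diagonal with entries spaced $r_0^2/d$ apart, and that every coordinate of $u_0$ is at least one. All diagonal entries other than the one nearest to $\mu'$ are at distance at least $r_0^2/(2d)$ from $\mu'$. Thus

$$
P_0(\mu')\ge(r_0^2/(2d))^{d-1}\ge e^{-Cp_0}\ge e^{-CS}.
$$

In both cases $P_{k'}(\mu)\ge e^{-CM}$. The eigenvalue gaps are at most $\Lambda$, so Lemma 2(c) gives

$$
\log K_{k'}\ge-CM.\tag{18}
$$

*Step 5: Growth of $K$.* We have $1/\gamma_j\le1+2\|u_{j-1}\|$. For $k'<j\le k$, inequalities (8), (14) and (16) therefore give

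$$
\log\|a_{j,1}\|\ge g_j-\tfrac23g_{j-1}-C(1+\log\ell).
$$

By (15) and (16),

$$
\sum_{j=k'+1}^k\big(g_j-\tfrac23g_{j-1}\big)\ge\tfrac13\sum_{j=k'+1}^kg_j-\tfrac23g_{k'}\ge c\tau S-CS.
$$

Iterating (10) and using (17), (18) and $\tau\le S$, we obtain $\log K_k\ge c\tau S-CM$.

On the other hand, (7) gives $K_k\le C\|u_k\|^d$. By (14) and (15), $\log K_k\le CM$. Thus $\tau S\le CM$. Since $S\ge h\ge\sqrt\ell$,

$$
C_1\sqrt\ell=h\le4C_0\tau\le C\big(1+\log\ell+\ell/S\big)\le C\sqrt\ell.
$$

This is impossible for large $C_1$, which proves the claim.

The claim gives $\lambda_k\ge e^{-C_1\sqrt{\ell_k}}q_k^{-3/2}$. Substituting this into Lemma 3 and absorbing the factor $C\ell_k$ into $A_k$ proves (5). $\square$

### E. Proof of Lemma 4

Put $\Gamma_k=\|G(x^k)\|/r_k$ and $\eta'=\eta/6$. Since $A_k=k^{o(1)}$, we can choose $k_*$ so that, for all $k\ge k_*$,

$$
3\eta'+A_k^4/\eta'^3\le\eta'\vartheta_k,\qquad\vartheta_k\ge2/\eta.
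$$

For $k\ge k_0$ we have $q_k\le3+\Gamma_k$. The inequality $Aq^{3/4}\le\eta'q+A^4/\eta'^3$ and (5) give

$$
\|u_k-G(x^k)/r_k\|\le\eta'(\Gamma_k+\vartheta_k).\tag{19}
$$

At a halving index, $\|u_k\|\le\vartheta_k$, and (19) implies $\Gamma_k\le2\vartheta_k$.

Otherwise $\|u_k\|>\vartheta_k\ge1$, so $s_{k+1}=-r_ku_k/\|u_k\|$. Now (19) implies $\Gamma_k\ge\vartheta_k/2$, and its right side is at most $3\eta'\Gamma_k$. The unit vectors along $u_k$ and $G(x^k)$ therefore differ by at most $6\eta'=\eta$. $\square$

### F. Proof of Theorem 2

Work on the event (5). Put $R(x)=\|x-x^*\|$ and $W=R^2/2$. For reuse in Appendix G, we use only that $G(x^*)=0$, that $\nabla W$ is Lipschitz, and that

$$
cR^2\le W\le CR^2,\qquad\|\nabla W\|\le CR,\qquad\langle\nabla W,G\rangle\ge cR^2.\tag{20}
$$

Constants may now depend on $\alpha$. These properties imply that $cR\le\|G\|\le LR$ and that $\sqrt W$ is Lipschitz. Write $W_k=W(x^k)$ and $R_k=R(x^k)$.

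Let $k\ge k_0$ be an index that is not halving. Lemma 4(b) gives $r_k\le\eta LR_k$, and hence

$$
W_{k+1}\le W_k-cr_kR_k+C\eta r_kR_k+Cr_k^2\le W_k-(c-C\eta)r_kR_k.
$$

Fix $\eta$ small enough. Then

$$
\sqrt{W_{k+1}}\le\sqrt{W_k}-cr_k.\tag{21}
$$

At a halving index $j\ge k_0$, Lemma 4(a) gives $\sqrt{W_{j+1}}\le C\vartheta_jr_j$.

We next show that, for every $k$,

$$
R_k\le C_\delta\vartheta_kr_k,\qquad\#\{j\le k:r_j=r_k\}\le C_\delta\vartheta_k.\tag{22}
$$

Suppose first that $[k_0,k)$ contains no halving index. Then $r_k\ge2^{-k_0}r_0$. The first $k_0$ steps increase $\sqrt W$ by at most $Ck_0$, and (21) applies afterward. Thus both $R_k$ and $k$ are at most $C_\delta$, which gives (22).

Otherwise, let $j$ be the last halving index before $k$. Then $r_k=r_j/2$ and

$$
0\le\sqrt{W_k}\le C\vartheta_jr_j-c(k-j-1)r_k,
$$

which gives both parts of (22).

Summing the second part of (22) over the dyadic radii yields

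$$
\sum_{j\le k}m_j\le C_\delta\vartheta_kr_k^{-4},\qquad k+1\le C_\delta\vartheta_k\log(2/r_k).
$$

If round $t$ lies in epoch $k\ge1$, then $r_k^{-4}/16\le m_{k-1}\le t\le\sum_{j\le k}m_j$. Consequently,

$$
(k+1)^{1-\epsilon}\le C_\delta\log(t+2),\qquad R_k^2\le C_\delta\vartheta_k^2r_k^2\le C_\delta\vartheta_k^{5/2}t^{-1/2}.
$$

For $\epsilon\le1/6$, we have $5\epsilon/(2(1-\epsilon))\le3\epsilon$ and $1/(1-\epsilon)\le1+2\epsilon$. This proves the distance and deployment bounds, with epoch $0$ absorbed into $C_\delta$. Summing (2) over $t$ proves the gap bound. $\square$

### G. Proof of Corollary 1

The transformed game, with costs $F\circ\chi$, satisfies Assumptions 1 and 2 on $\mathbb R^d$. Its gradient map has coordinates $\tilde G_l(\tilde x)=\chi_l'(\tilde x_l)G_l(\chi(\tilde x))$ and vanishes at $\tilde x^*=\chi^{-1}(x^*)$. Define

$$
W(\tilde x)=\sum_l\int_{\tilde x_l^*}^{\tilde x_l}\frac{\chi_l(\tau)-x_l^*}{\chi_l'(\tau)}\,d\tau.
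$$

This function is smooth, coercive and positive away from $\tilde x^*$, and $\nabla^2W(\tilde x^*)=I$. Moreover,

$$
\langle\nabla W,\tilde G\rangle=\langle\chi(\tilde x)-x^*,G(\chi(\tilde x))\rangle\ge\alpha\|\chi(\tilde x)-x^*\|^2.
$$

Let $\Omega$ be a closed ball containing the unit neighborhood of the sublevel set $\{\sqrt W\le\sqrt{W_0}+1\}$. On $\Omega$, the gradient $\nabla W$ is Lipschitz and (20) holds for the transformed game, with constants independent of $r_0$.

While the iterates remain in $\Omega$, inequality (21) shows that $W$ can increase only during the first $k_0$ steps or at halving indices. These steps have total length at most $(k_0+1)r_0$, which tends to zero as $r_0\to0$. Every step has length at most one. For small $r_0$, induction therefore keeps all iterates in the sublevel set. Appendix F now applies, and the bounds transfer to the deployed decisions because $\chi$ is Lipschitz. $\square$

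### H. Proof of Corollary 2

Work on the event (5), and choose $\eta$ with $\eta(1+L/2)\le1/2$. If $k\ge k_0$ is not a halving index, Lemma 4(b) gives

$$
\Phi(x^{k+1})\le\Phi(x^k)-\tfrac12r_k\|G(x^k)\|\le\Phi(x^k)-\tfrac14\vartheta_kr_k^2.
$$

At a halving index $k\ge k_0$, Lemma 4(a) bounds the increase of $\Phi$ by $C\vartheta_kr_k^2$. The sum of $r_k^2$ over all halving indices is at most $2$. Hence $\Phi(x^j)-\inf\Phi\le C_\delta\vartheta_j$ for all $j\ge k_0$.

A run of non-halving indices that starts at $j\ge k_0$ therefore has length at most $C_\delta r_j^{-2}$. Summing over the radii gives

$$
k+1\le C_\delta r_k^{-2},\qquad\sum_{j\le k}m_j\le C_\delta r_k^{-6}.
$$

Let round $T$ lie in epoch $k$. If $[k_0,k)$ contains no halving index, then $T\le C_\delta$, and the bound holds at $x^0$. Otherwise, the last halving index $j<k$ satisfies

$$
\|G(x^j)\|\le4\vartheta_kr_k\le C_\delta r_k^{1-2\epsilon}\le C_\delta T^{-(1-2\epsilon)/6}.\qquad\square
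$$
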